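# Selection of Efficient and Commitment Outcomes under Locally Perturbed Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper shows that mutations which depend only on an agent's own strategy can determine the long-run outcome of reinforcement learning in games. Agents use the linear reward-inaction scheme with a constant step size and noisy payoffs. Each agent's mutation probability is a small rate multiplied by one explicit function of its strategy, the same for all agents and all games. In every finite game, if the rates are separated by a constant factor, play concentrates almost surely on the backward-induction outcomes, with the agent who mutates least acting as first mover. In every common-interest game, play concentrates almost surely on the Pareto-dominant outcomes, whatever the relative rates. No aspiration variable, exploration phase, potential function or weak acyclicity is needed. We finally show that the efficiency result fails if the iterated logarithm in the perturbation function is replaced by any power of a logarithm, or if the step sizes are square summable.

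## 1 Introduction

Reinforcement learning asks very little of an agent. It stores a probability vector and moves it toward the action just played, in proportion to the payoff received [1, 2]. The price of this simplicity is that play may settle on a poor equilibrium, or on a profile which is not an equilibrium at all [3].

Chasparis and Shamma [4] addressed the second problem through mutations. Chasparis, Shamma and Rantzer [5] then let each agent's mutation probability depend on its own strategy, and studied convergence to a neighborhood of the Nash set under a Lyapunov assumption. They also stated a further aim [5, Section 3.3]: to use such *local* perturbations for equilibrium selection, as Bergin and Lipman [6] had done with mutations that depend on the state of all agents. Their results, however, do not distinguish between strict equilibria.

Later work analyzed constant mutations with a constant step size [7]. Since the inefficient equilibrium of the stag hunt survives in that model, an aspiration level was added to each agent's state [8, 9]. The resulting scheme reaches pure equilibria in weakly acyclic games with small noise, and efficient ones under further conditions [9]. To our knowledge, it has remained open whether a local perturbation alone can select.

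We show that it can. Let agent $i$, with strategy $x_i$, mutate with probability

$$\lambda_i\,\frac{\log\log(16+L_i)}{16+L_i},\qquad L_i=\log\frac1{1-|x_i|_\infty}.$$

As the rates $\lambda_i$ become small, the following hold almost surely for the frequency of play.

1. In **every finite game**, if each rate exceeds the preceding one by a suitable constant factor, play concentrates on the backward-induction outcomes for the order $1,\dots,n$ (Theorem 5.1).
2. In **every common-interest game**, play concentrates on the Pareto-dominant outcomes, with no relation required among the rates (Theorem 6.1). The class includes the games of Aumann and Sorin [10], and hence all identical-interest games and stag hunts.

Other payoff-based rules attain efficiency through additional structure. The rules of [11, 12] maximize welfare, over profiles and over pure equilibria respectively, in interdependent games. They use moods, benchmarks and exact payoff comparisons. The rules of [13, 14] handle noise through synchronized exploration phases, and [14] covers common-interest stochastic games. Here the strategy vector is the only state, and the noise may be large compared with the payoff differences.

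Two ideas behind our argument are known. A learner that holds an action for long periods can exploit the reaction of others, and this has been used to design algorithms for reactive environments and leader-follower games [15, 16, 17]. Rare long holding times can dominate a time average, as in trap models [18]. Our contribution is to show that a local perturbation produces both effects inside the reward-inaction scheme, and to identify the outcome for any number of agents.

Sections 2 and 3 define the games and the scheme, and Section 4 develops the estimates used throughout. Sections 5 and 6 prove the two selection theorems. Section 7 shows that other designs fail, and Section 8 concludes.

*Notation:*

- $e_j$ is the $j$th unit vector, and $|x|_\infty=\max_j|x_j|$.
- $\alpha_K$ is the restriction of a profile $\alpha$ to a set $K$ of agents.
- $\mathcal F_k$ is the history before the actions of step $k$ are drawn.
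- $\langle P\rangle_T\triangleq T^{-1}\sum_{k=0}^{T-1}\mathbb P[P\text{ holds at time }k]$ is the expected frequency of a property $P$.

## 2 Terminology

### 2.1 Game

Each agent $i\in\{1,\dots,n\}$ has a finite set $\mathcal A_i$ of $m_i\ge2$ actions and a payoff function $R_i$ on $\mathcal A\triangleq\prod_i\mathcal A_i$. When the profile $\alpha(k)$ is played at step $k$, agent $i$ measures

$$\widetilde R_i(k)=R_i(\alpha(k))+\xi_i(k).$$

The noise vectors $\xi(k)$ have a common distribution, and $\xi(k)$ is independent of $\mathcal F_k$ and $\alpha(k)$ jointly.

### 2.2 Backward induction

**Definition 2.1 (Backward-induction outcomes)** *For a complete profile $\beta$, let $\mathcal Z(\beta)=\{\beta\}$. For $\beta=(\beta_1,\dots,\beta_{i-1})$, let $\mathcal Z(\beta)$ be the union of those sets $\mathcal Z(\beta,j)$, $j\in\mathcal A_i$, for which*

$$\max_{\alpha\in\mathcal Z(\beta,j)}R_i(\alpha)\ \ge\ \max_{j'\in\mathcal A_i}\ \min_{\alpha\in\mathcal Z(\beta,j')}R_i(\alpha).$$

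*The set of backward-induction outcomes is $\mathcal Z\triangleq\mathcal Z(\varnothing)$.*

If there are no payoff ties, $\mathcal Z$ is a single profile. It is the subgame-perfect outcome of the game in which the agents move publicly in the order $1,\dots,n$.

### 2.3 Common interests

Let $\mathcal O$ be the set of *ideal* profiles, at which every agent receives its maximal payoff. A partial profile is *extendable* if it is the restriction of an ideal profile.

**Definition 2.2 (Common interests)** *A game has common interests if $\mathcal O\neq\varnothing$ and, whenever $R_i(\alpha)=\max R_i$ and $\alpha_K$ is extendable, $\alpha_{K\cup\{i\}}$ is extendable.*

This holds if one payoff vector strictly dominates all others, which is the definition in [10]. It also holds if $\mathcal O=\{\alpha^*\}$ and each agent $i$ can obtain its maximum only by playing $\alpha_i^*$, as in a stag hunt on a network. Such games may have many inefficient strict equilibria, as well as better-reply cycles with no exit.

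## 3 Locally Perturbed Learning Automata

### 3.1 Reward-inaction scheme

Agent $i$ keeps a probability vector $x_i(k)$ on $\mathcal A_i$ and updates it by

$$x_i(k+1)=x_i(k)+\epsilon_i\widetilde R_i(k)\,[e_{\alpha_i(k)}-x_i(k)].\tag{1}$$

Given $\mathcal F_k$, the agents act independently, and agent $i$ selects action $j$ with probability

$$\sigma_{ij}=(1-\zeta_i)x_{ij}+\zeta_i/m_i.\tag{2}$$

These are the equations of [5], with constant step sizes $\epsilon_i>0$. The initial strategies are arbitrary, except that none is a vertex of its simplex.

**Assumption 3.1 (Positive bounded rewards)** *There are constants $0<a\le b$ such that, whichever profile is played, the gain $g_i(k)\triangleq-\log(1-\epsilon_i\widetilde R_i(k))$ belongs to $[a,b]$.*

Let $r_i(\alpha)$ be the expected gain at profile $\alpha$. It is a strictly increasing function of $R_i(\alpha)$. Thus Definitions 2.1 and 2.2 are unchanged if $R_i$ is replaced by $r_i$.

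### 3.2 Perturbation function

Set $L_{ij}\triangleq-\log(1-x_{ij})$, and call $L_i\triangleq\max_jL_{ij}$ the *confidence* of agent $i$. For a *rate* $\lambda_i\in(0,1]$, we take

$$\zeta_i=\lambda_i\varphi(L_i),\qquad\text{and write}\qquad\mu_i\triangleq\lambda_i(1-1/m_i).$$

**Assumption 3.2 (Perturbation function)** *The function $\varphi:(0,\infty)\to(0,1/2]$ is continuous and nonincreasing. The function $c(L)\triangleq L\varphi(L)$ is nondecreasing and unbounded, and*

$$\lim_{L\to\infty}c(L^2)/c(L)=1.\tag{3}$$

The function in the Introduction is an example. Iterating (3) gives $c(L)=O(\log L)$, and $c(L^K)/c(L)\to1$ for every $K>0$.

The rates may vary with time. A *schedule* consists of nonincreasing sequences $\lambda_i(k)$ such that $\lambda_i(k)c(k)\to\infty$. In particular, constant rates form a schedule.

**Definition 3.1 (Selection)** *A class of schedules selects $\mathcal E\subseteq\mathcal A$ if, for every $\delta>0$, there is $\bar\lambda>0$ with the following property. For every initial state, and every schedule in the class with $\max_i\lambda_i(k)\le\bar\lambda$ for large $k$,*

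$$\liminf_{T\to\infty}\frac1T\,\#\{k<T:\alpha(k)\in\mathcal E\}\ \ge\ 1-\delta\quad\text{almost surely}.$$

For a schedule in the class which tends to zero, the frequency of $\mathcal E$ then converges to one almost surely.

### 3.3 Discussion

Our perturbation tends to zero at the vertices, whereas that of [5] tends to a positive constant. Informally, this matters for the following reason. An agent that repeats an action with mean gain $r$ has confidence about $ru$ after $u$ steps. It then abandons the action with probability about $\mu_ic(u)/(ru)$. The survival probability of the run therefore decays more slowly than $1/u$ as long as $r>\mu_ic(u)$, and faster afterwards.

The quantity $\mu_ic(L_i)$ thus acts as a rising aspiration level which is already encoded in the strategy. Condition (3) makes it rise so slowly that the long runs supported by a better payoff outweigh the cost of waiting for the other agents to adapt.

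## 4 Background Convergence Analysis

### 4.1 One step of the scheme

The *leading* action of agent $i$ is the one maximizing $x_{ij}$, with ties broken by a fixed rule. A step at which the agent plays another action is a *reset*. Let $\ell\triangleq\max\{b+\log2,\,-\log(1-e^{-a})\}$.

**Lemma 4.1 (One step)**

*(a) If $j$ is played, $L_{ij}$ increases by $g_i(k)$. Otherwise $L_{ij}(k+1)\le\min\{L_{ij}(k),\ell\}$.*

*(b) After a reset, $L_i\le\ell$. At any other step the leading action is unchanged and $L_i$ increases by $g_i(k)$.*

*(c) The probability of a reset is $q_i(L_i)=\mu_i\varphi(L_i)+(1-\zeta_i)e^{-L_i}$. Moreover, $\sigma_{ij}\ge x_{ij}(1-\mu_i\varphi(L_i))$ for every $j$.*

*(d) For every $B>0$,*
$$\langle L_i\le B\rangle_T\le(B/a+1)\big(1/T+\langle L_i\le\ell\rangle_T\big).$$

**Proof.** By (1), playing $j$ multiplies $1-x_{ij}$ by $e^{-g_i(k)}$, and playing another action multiplies $x_{ij}$ by this factor. This gives (a). It also gives (b), since a nonleading action has $L_{ij}\le\log2$. Part (c) follows from (2). By (b), if $L_i(k)\le B$ and $k>B/a$, then $L_i(k')\le\ell$ for some $k'\in[k-B/a,k]$. This gives (d). □

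### 4.2 Time scales

In Lemmas 4.2–4.5, Lemma 6.1 and Propositions 5.1 and 6.1, the rates are constant in time. We also allow some agents to be *frozen*, meaning that they always play a prescribed action. The others are *free* and follow (1)–(2).

We consider an arbitrary sequence of such systems along which $\max_i\lambda_i\to0$. Limits are taken along this sequence, and inequalities are asserted for its sufficiently late members. Initial states may vary along the sequence, and so may *scales*, which are numbers at least $2$. Since the sequence is arbitrary, all conclusions are uniform over the states and horizons allowed by their hypotheses. The symbols $C,\kappa$ denote positive constants independent of the rates, scales and initial states.

Write $A\prec B$ if $\log A=o(\log B)$. Any finite chain of integer scales can be inserted between two scales $A\prec B$. For a constant $\theta>0$, define

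$$\tau_i(\theta)\triangleq\min\{L\ge2:\mu_ic(L)\ge\theta\}.$$

Then $\tau_i(\theta)\to\infty$, and $\mu_ic(\tau_i(\theta)^K)\to\theta$ for every $K$. Hence

$$\tau_i(\theta)\prec\tau_i(\theta')\qquad\text{whenever }\theta<\theta'.\tag{4}$$

### 4.3 Duration of runs

Let $s_i(k)$ be the time immediately following the last reset of agent $i$ before time $k$, with $s_i(k)=0$ if there is none. At steps $s_i(k),\dots,k-1$ the agent has played the action which is leading at time $k$.

**Lemma 4.2 (Poor runs are short)** *Let $i$ be free and let $0<\theta<\theta'$ be constants. Suppose that $\tau_i(\theta')\le W\prec B$ and $A,W\prec T$. Call step $k$ poor if $r_i(\alpha(k))\le\theta$. Call agent $i$ stuck at time $k$ if steps $s_i(k),\dots,k-1$ are all poor and either $s_i(k)>0$ or $L_i(0)\le A$. Then*

$$\langle\, i\text{ is stuck and }L_i>B\,\rangle_T\le B^{-\kappa}.$$

**Proof.** Choose $p\in(1,2]$ with $d\triangleq(\theta'-p\theta)/2>0$. Let $D$ be the first step which is a reset or is not poor. If $k\le D$ and $L=L_i(k)\ge W$, the reset probability is at least $\theta'/L$. By Taylor's formula,

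$$\mathbb E\big[L_i(k+1)^p\mathbf 1_{\{D>k\}}\mid\mathcal F_k\big]\le\Big(1-\frac{\theta'}L\Big)\big(L^p+p\theta L^{p-1}+b^2L^{p-2}\big)\le L^p-dL^{p-1}.$$

At most $W/a+1$ times $k\le D$ have $L_i(k)<W$. If the confidence reaches $W$ by time $D$, its first such value is at most $L_i(0)+W+b$. Summing the displayed inequality from that time gives

$$\mathbb E\sum_{k=0}^{D}L_i(k)^{p-1}\le C\,(L_i(0)+W)^p.\tag{5}$$

Apply (5) after each reset, when the confidence is at most $\ell$, and also at time zero if $L_i(0)\le A$. There are at most $T$ resets before time $T$. The frequency in question is therefore at most

$$CB^{1-p}\big(W^p+(A+W)^p/T\big)\le B^{-(p-1)/2}.\qquad\square$$

The next lemma is the central estimate. An agent is rarely uncertain in states from which persistence would eventually pay.

**Lemma 4.3 (Commitment)** *Let $i$ be free and let $0<\theta_0<\theta<v$ be constants. Let $T_0\prec t\le T$ be integer scales with $\tau_i(\theta_0)\le t\le\tau_i(\theta)$. Let $G$ be a set of states in which $L_i\le\ell$. Suppose that for each $x\in G$ there is an action $j$ such that, starting from $x$ with $i$ frozen at $j$,*

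$$\langle r_i(\alpha)<v\rangle_u=o(1)\quad\text{uniformly in }x\in G\text{ and }u\ge T_0.$$

*Then, with $i$ free, $\langle x\in G\rangle_T\le t^{-\kappa}$ from every initial state.*

**Proof.** Start from $x\in G$, and let $\pi$ be the probability that the free agent plays $j$ at steps $0,\dots,t-1$. Write $\mathbb E^j$ for expectation with $i$ frozen at $j$, and set $S_u=\sum_{k<u}g_i(k)$. Since agents randomize independently, $\pi$ is the $\mathbb E^j$-expectation of the product of the probabilities $\sigma_{ij}$ along the path. After $u$ plays of $j$ we have $L_i\ge L_{ij}\ge S_u\ge au$. By (2) and Lemma 4.1(c),

$$\pi\ge\frac{\lambda_i\varphi(L_i(0))}{m_i}\prod_{u\ge1}(1-e^{-au})\ \mathbb E^j\prod_{u=1}^{t-1}\big(1-\mu_i\varphi(S_u)\big).$$

Now $\log(1-z)\ge-z-z^2$ on $[0,1/2]$, and $\sum_u\varphi(au)^2<\infty$. Jensen's inequality gives

$$\log\pi\ge\log\big(\lambda_i\varphi(L_i(0))\big)-C-\mu_i\sum_{u=1}^{t-1}\mathbb E^j\frac{c(S_u)}{S_u}.\tag{6}$$

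Since $L_i(0)\le\ell$ and $1/\lambda_i\le c(t)/\theta_0$, the first term is $o(\log t)$. Also, $\mu_ic(S_u)\le\mu_ic(t^2)\le\theta+o(1)$ by (3).

The differences $g_i(k)-r_i(\alpha(k))$ are martingale differences bounded by $b$, and $S_u/u\ge a$. Thus, in the frozen system,

$$\mathbb E^j\frac u{S_u}\le\frac1v+\frac{\mathbb E^j(v-S_u/u)_+}{av}\le\frac1v+\frac{\langle r_i(\alpha)<v\rangle_u}{a}+\frac b{av\sqrt u}.$$

Use this for $u\ge T_0$, and use $1/S_u\le1/(au)$ for $u<T_0$. As $T_0\prec t$, we obtain $\sum_{u<t}\mathbb E^j[1/S_u]\le(1/v+o(1))\log t$. Therefore

$$\pi\ge\pi_0\triangleq t^{-\theta/v-o(1)}\quad\text{uniformly on }G.$$

Consider any block of $t$ consecutive times, and let $u_0=\lfloor\ell/a\rfloor+1$. After $u_0$ consecutive plays of $j$, the confidence exceeds $\ell$. So at each visit to $G$, with conditional probability at least $\pi_0$, the block contains at most $u_0$ visits from then on, including the present one. The expected number of visits in the block is therefore at most $u_0/\pi_0$. Hence $\langle x\in G\rangle_T\le2u_0/(t\pi_0)$, and the conclusion follows from $\theta<v$. □

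**Lemma 4.4 (Confident agents act as frozen)** *Let $i$ be free, $\mathcal E\subseteq\mathcal A$ and $2\prec T_1\prec T$. Let $G$ be a set of states in which $L_i>T_1^2$, with $\langle x\notin G\rangle_T=o(1)$. Suppose that $\langle\alpha\notin\mathcal E\rangle_{T_1}=o(1)$, uniformly over initial states in $G$, when $i$ is frozen at its leading action. Then, with $i$ free, $\langle\alpha\notin\mathcal E\rangle_T=o(1)$.*

**Proof.** From a state in $G$, couple the free and frozen systems until the first reset of $i$. The probability that it occurs within $T_1$ steps is at most $T_1(\varphi(T_1^2)+e^{-T_1^2})=o(1)$. So, given $x(k)\in G$, the expected fraction of steps in $[k,k+T_1)$ with $\alpha\notin\mathcal E$ is $o(1)$. The average over $k<T$ of the unconditional expected fractions is then $o(1)$. It differs from $\langle\alpha\notin\mathcal E\rangle_T$ by at most $T_1/T$. □

**Lemma 4.5 (Balance)** *If $i$ is free and $B\ge\tau_i(\theta)$, then for every action $j$,*

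$$\theta\Big(1-\frac\ell B\Big)\langle\,j\text{ is leading and }L_i>B\,\rangle_T\le\frac{L_i(0)}T+\frac1T\sum_{k<T}\mathbb E\big[r_i(\alpha(k))\mathbf 1_{\{\alpha_i(k)=j\}}\big].$$

**Proof.** The variable $L_{ij}$ increases only when $j$ is played, and then by $g_i(k)$. If $j$ is leading and $L_i=L>B$, it falls by at least $L-\ell$ with probability at least $\theta/L$. Sum the expected increments and use $L_{ij}(T)\ge0$. □

### 4.4 From finite horizons to sample paths

**Proposition 4.1 (Criterion for selection)** *Let $\Lambda$ be a set of rate vectors and $\mathcal E\subseteq\mathcal A$. Suppose that $\langle\alpha\notin\mathcal E\rangle_T=o(1)$ whenever all agents are free, the constant rates belong to $\Lambda$, and*

$$\max_i\max\{L_i(0),\tau_i(2b)\}\le A\prec T.$$

*Then the schedules which belong to $\Lambda$ for all large $k$ select $\mathcal E$.*

**Proof.** Fix $\delta>0$. There are $\bar\lambda>0$ and $K\ge1$ such that $\langle\alpha\notin\mathcal E\rangle_T\le\delta$ whenever the rates belong to $\Lambda$ and are at most $\bar\lambda$, and all $L_i(0)$ and $\tau_i(2b)$ are at most $T^{1/K}$. Otherwise, counterexamples with $\bar\lambda\to0$ and $K\to\infty$ would contradict the hypothesis.

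Take a schedule as in Definition 3.1, and let $\eta=1/(2K)$. Since $\mu_i(k)c(k^\eta)\to\infty$, the scale $\tau_i(2b)$ computed at rate $\lambda_i(k)$ is at most $k^\eta$ for large $k$.

We claim that almost surely $L_i(k)\le k^\eta$ for large $k$. Put $\ell'=\max\{\ell,L_i(0)\}$ and $u=\lfloor(k^\eta-\ell')/b\rfloor$. If $L_i(k)>k^\eta$, some time $s\le k-u$ has $L_i(s)\le\ell'$ and is followed by $u$ steps without a reset. For given $s$ and large $k$, this has probability at most

$$\exp\Big(-\frac{\mu_i(k)}b\int_{k^{\eta/3}}^{k^{2\eta/3}}\varphi(L)\,dL\Big)\le\exp\Big(-\frac{\eta\,\mu_i(k)c(k^{\eta/3})}{3b}\log k\Big)\le k^{-3}.$$

A union bound over $s$ and the Borel–Cantelli lemma prove the claim.

Now divide time into blocks, the $h$th having length $h$ and starting at $k_h=h(h-1)/2$. Let $Y_h$ be the fraction of its steps with $\alpha\notin\mathcal E$. Let $d_h=\sum_i(\lambda_i(k_h)-\lambda_i(k_{h+1}))$. Within the block, the process can be coupled with the one having constant rates $\lambda_i(k_h)$, with failure probability at most $hd_h$. Since $k_h^\eta\le h^{1/K}$, almost surely

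$$\mathbb E[Y_h\mid\mathcal F_{k_h}]\le\delta+hd_h\quad\text{for all large }h.$$

The series $\sum_hd_h$ converges. The series $\sum_h(Y_h-\mathbb E[Y_h\mid\mathcal F_{k_h}])/h$ converges almost surely, its partial sums being an $L^2$-bounded martingale. Kronecker's lemma, applied to both series, gives

$$\limsup_{H\to\infty}\frac{\sum_{h\le H}hY_h}{\sum_{h\le H}h}\le\delta.$$

An incomplete last block does not affect the limit. □

## 5 Selection in General Games

### 5.1 Convergence to backward-induction outcomes

Call the rates *ordered* if

$$\lambda_{i+1}\ge(8b/a)\,\lambda_i,\qquad i=1,\dots,n-1.\tag{7}$$

In this section, let $W_i=\tau_i(2b)$ and $W_{n+1}=2$. Since $\lambda_i/2\le\mu_i\le\lambda_i$, condition (7) gives $W_{i+1}\le\tau_i(a/2)\le W_i$.

**Proposition 5.1 (Ordered rates)** *Let the rates be ordered, and let agents $1,\dots,i-1$ be frozen at $\beta$. Suppose that the other agents are free and start with confidence at most $A$. If $A,W_i\prec T$, then $\langle\alpha\notin\mathcal Z(\beta)\rangle_T=o(1)$.*

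**Proof.** We use downward induction on $i$, the case $i=n+1$ being trivial. Put

$$v=\max_j\min_{\alpha\in\mathcal Z(\beta,j)}r_i(\alpha),\qquad\bar v_j=\max_{\alpha\in\mathcal Z(\beta,j)}r_i(\alpha).$$

Call $j$ *excluded* if $\bar v_j<v$. Choose constants $a/2<\theta<\theta'<v$ with $\theta>\bar v_j$ for every excluded $j$. Let $B=\tau_i(\theta)$ and $t=\lfloor\tau_i(\theta')\rfloor$. By (4), there are integer scales such that

$$W_{i+1}\prec B_1\prec T_1\prec B\prec B_2\prec T_2\prec t\prec T.$$

For $h=1,2$, let $G_h$ be the set of states in which agents $i+1,\dots,n$ have confidence at most $B_h$. Apply Lemma 4.2 to these agents with thresholds $b<2b$. Every step is then poor, so

$$\langle x\notin G_h\rangle_T\le nB_h^{-\kappa}.\tag{8}$$

Let $j$ attain the maximum defining $v$. By the induction hypothesis, Lemma 4.3 applies to $G_2\cap\{L_i\le\ell\}$ with this action and $T_0=T_2$. Together with (8), it gives $\langle L_i\le\ell\rangle_T\le t^{-\kappa}+nB_2^{-\kappa}$. By Lemma 4.1(d),

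$$\langle L_i\le B\rangle_T=o(1).\tag{9}$$

Now use the induction hypothesis at the smaller scales $B_1\prec T_1$. By (8) and (9), Lemma 4.4 applies to $G_1\cap\{L_i>B\}$ and gives

$$\Big\langle\alpha\notin\bigcup\nolimits_j\mathcal Z(\beta,j)\Big\rangle_T=o(1).\tag{10}$$

Finally, let $j$ be excluded and $f=\langle\alpha_i=j\rangle_T$. Resets have probability $o(1)$ when $L_i>B$. So, by (9), the left side of Lemma 4.5 is at least $\theta f-o(1)$. By (10), the right side is at most $\bar v_jf+o(1)$. Since $\bar v_j<\theta$, we have $f=o(1)$. With (10), this completes the induction. □

**Theorem 5.1 (Selection of backward-induction outcomes)** *Under Assumptions 3.1 and 3.2, in every finite game, the schedules satisfying (7) for all large $k$ select $\mathcal Z$. In particular, for the game-independent schedule $\lambda_i(k)=\min\{1,c(k+1)^{-1/(i+1)}\}$, the frequency of play in $\mathcal Z$ converges to one almost surely.*

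**Proof.** Combine Proposition 5.1 for $i=1$ with Proposition 4.1. The stated schedule tends to zero, and $\lambda_{i+1}(k)/\lambda_i(k)\to\infty$. □

The agents act simultaneously and never observe one another. The order of moves arises solely from their mutation rates.

### 5.2 Demonstration

| | A | B |
|---|---|---|
| **A** | 2, 2 | 4, 1 |
| **B** | 1, 1 | 3, 3 |

Table 1: A game in which commitment benefits both agents.

In Table 1, action A is strictly dominant for the row agent, and (A, A) is the only Nash equilibrium. If the column agent has the smaller rate, in the sense of (7), Theorem 5.1 selects (A, A). If the row agent has the smaller rate, it selects (B, B). This profile is better for both agents, and is a saddle boundary point of the replicator dynamics.

A local perturbation can thus select the very kind of point it was introduced to exclude. Moreover, constant factors in the rates decide the outcome. In finite-state models with regular perturbations, such factors do not affect the stochastically stable set [19].

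## 6 Selection in Common-Interest Games

We now drop condition (7), so that the agents may be identical. The new difficulty is that an agent may hold an action confidently for longer than another agent can afford to wait. We must show that confidently held actions are usually compatible with an ideal profile.

Assume that the game has common interests. For each $i$, choose constants

$$0<\theta_i<\theta_i'<\theta_i''<\max r_i$$

with $\theta_i$ at least as large as every nonmaximal value of $r_i$. Let $W$ be the maximum of $\tau_i(\theta_i')$ over the free agents, with $W=2$ if there are none.

A state is *$B$-consistent* if the frozen actions, together with the leading actions of the free agents with $L_i>B$, form an extendable partial profile.

**Lemma 6.1 (Consistency)** *If $x(0)$ is $A$-consistent, $W\prec B$ and $A,W\prec T$, then*

$$\langle x\text{ is not }B\text{-consistent}\rangle_T\le nB^{-\kappa}.$$

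**Proof.** Apply Lemma 4.2 to each free agent with thresholds $\theta_i<\theta_i'$. A step is then poor for $i$ exactly when $R_i(\alpha)<\max R_i$. Let $Q$ be the set of free agents with $L_i(k)>B$. It suffices to show that $x(k)$ is $B$-consistent if no member of $Q$ is stuck.

Begin with the frozen agents and those $i\in Q$ for which $s_i(k)=0$ and $L_i(0)>A$. Their actions have not changed, so they form an extendable partial profile.

Add the other members of $Q$ in increasing order of $s_i(k)$. Since such an agent $i$ is not stuck, it obtained its maximal payoff at some step in $[s_i(k),k)$. At that step, $i$ and all previously included agents were playing their present leading or frozen actions. By Definition 2.2, including $i$ preserves extendability. □

**Proposition 6.1 (Arbitrary rates)** *If $x(0)$ is $A$-consistent and $A,W\prec T$, then $\langle\alpha\notin\mathcal O\rangle_T=o(1)$.*

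**Proof.** We use induction on the number of free agents. If there are none, the frozen profile is ideal.

Otherwise, by passing to subsequences, we may assume that one free agent $i$ has $\tau_i(\theta_i')=W$ throughout. Let $t=\lfloor\min\{T,\tau_i(\theta_i'')\}\rfloor$. By (4), $W\prec t$, so there are integer scales

$$W\prec B_1\prec T_1\prec B_2\prec T_2\prec t.$$

Consider a $B_2$-consistent state with $L_i\le\ell$. Take an ideal profile witnessing consistency, and let $j$ be its $i$th entry. With $i$ frozen at $j$, the state remains $B_2$-consistent. The induction hypothesis gives $\langle\alpha\notin\mathcal O\rangle_u=o(1)$ in that system, uniformly for $u\ge T_2$.

Lemma 4.3 therefore applies to these states with $v=\max r_i$. Adding the bound of Lemma 6.1, we obtain

$$\langle L_i\le\ell\rangle_T\le t^{-\kappa}+nB_2^{-\kappa}.$$

By Lemma 4.1(d), $\langle L_i\le T_1^2\rangle_T=o(1)$.

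Let $G$ be the set of $B_1$-consistent states with $L_i>T_1^2$. By Lemma 6.1, $\langle x\notin G\rangle_T=o(1)$. Since $T_1^2>B_1$, a state in $G$ remains $B_1$-consistent when $i$ is frozen at its leading action. The induction hypothesis gives $\langle\alpha\notin\mathcal O\rangle_{T_1}=o(1)$ in that system, and Lemma 4.4 completes the proof. □

**Theorem 6.1 (Selection of Pareto-dominant outcomes)** *Under Assumptions 3.1 and 3.2, in every common-interest game, the class of all schedules selects $\mathcal O$. In particular, for every schedule tending to zero,*

$$\mathbb P\Big[\lim_{T\to\infty}\frac1T\,\#\{k<T:\alpha(k)\in\mathcal O\}=1\Big]=1.$$

**Proof.** If all agents are free and have confidence at most $A$, the state is $A$-consistent. Also $W\le\max_i\tau_i(2b)$. Thus Proposition 6.1 verifies the hypothesis of Proposition 4.1 for all rate vectors. □

Each agent may choose its own step size and schedule. With vanishing schedules, no knowledge of the number of agents or of the payoff differences is needed.

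## 7 Nonconvergence under Other Designs

The step sizes of [5] do not allow small perturbations to select among strict equilibria. This follows from a standard trapping argument (cf. [20]).

**Proposition 7.1 (Square-summable step sizes)** *Replace $\epsilon_i$ by a sequence with $\sum_k\epsilon(k)=\infty$, $\sum_k\epsilon(k)^2<\infty$ and $0<\epsilon(k)\widetilde R_i(k)<1$. Let the $\zeta_i$ be any functions with values in $[0,\lambda]$. Let $\alpha^\circ$ be a strict Nash equilibrium and $\delta>0$. If $\lambda$ is small enough, then from every interior initial state, with positive probability, $x_{i\alpha_i^\circ}(k)\ge1-\delta$ for all $i$ and all large $k$.*

**Proof.** Put $y_i=1-x_{i\alpha_i^\circ}$. We may assume that $\delta$ is small. By strictness, there is $d>0$ such that the conditional mean increment of $y_i$ is at most $\epsilon(k)(-dy_i+C\lambda)$ while $\max_iy_i\le\delta$. For small $\lambda$, this is nonpositive when $y_i\ge\delta/3$.

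Playing $\alpha^\circ$ for the first $k_0$ steps has positive probability, and gives $\max_iy_i(k_0)\le\delta/3$ if $k_0$ is large. For large $k_0$, all later increments are at most $\delta/4$. By Doob's inequality, with conditional probability at least $1/2$, the martingale parts of all the $y_i$ oscillate by at most $\delta/4$ after $k_0$. On this event, no excursion of any $y_i$ above $\delta/3$ can reach $\delta$. □

The iterated logarithm cannot be replaced by a power of a logarithm either, however small the power. For $\gamma>0$, let

$$\varphi_\gamma(L)=\frac{(\log(L_0+L))^\gamma}{L_0+L},$$

with $L_0$ large. This function satisfies all of Assumption 3.2 except (3), where the limit is $2^\gamma$.

**Proposition 7.2 (Powers of a logarithm fail)** *For every $\gamma>0$ there is a symmetric, noiseless common-interest game such that, under $\varphi_\gamma$ with a common constant rate $\lambda$,*

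$$\lim_{\lambda\to0}\ \limsup_{T\to\infty}\ \langle\alpha\in\mathcal O\rangle_T=0.$$

**Proof.** See Appendix A. □

## 8 Conclusions

The distance of a strategy from the nearest vertex records how long an action has been held and how well it has paid. We showed that a mutation probability based on this distance is enough for global selection. One perturbation function yields the backward-induction outcomes of every finite game under ordered rates. It yields the Pareto-dominant outcomes of every common-interest game under arbitrary rates.

The results concern frequencies of play, since mutations never cease. They are also qualitative: for the function in the Introduction, the time scales in the proofs are doubly exponential in $1/\lambda_i$. The outcome under equal rates in games without common interests remains open.

## A Proof of Proposition 7.2

Each agent chooses between stag ($S$) and hare ($H$). Choose the payoffs so that the gain from $H$ is always $1$, while the gain from $S$ is $2$ if all agents play $S$, and $s$ otherwise. Fix $s>0$ with $(6s)^{1/\gamma}<1/12$. The only ideal profile is all-stag. The number $n$ is chosen last, and no constant below depends on it.

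Drop the agent index and let $N=\mu^{-1/\gamma}$. Then $\log\tau(\theta)=(\theta^{1/\gamma}+o(1))N$. Put

$$t=\lfloor\tau(1/2)\rfloor,\qquad W=\tau(3s)\le t^{1/12},\qquad B=t^{1/4},\qquad A=\tau(5)^3.$$

An *isolated* agent is one that always gains $s$ from $S$. Until all-stag is first played, the agents behave as independent isolated agents. We first show that an isolated agent with $L(0)\le A$ satisfies

$$\mathbb P[\alpha(k)=S]\le t^{-1/5}\qquad\text{for }A^3\le k\le e^{N^2}.\tag{11}$$

**Runs of each action.** The derivation of (6) did not use (3), other than through $\sum_u\varphi(au)^2<\infty$, which holds here. So, from confidence $L$, the probability of playing $H$ for $u$ steps is at least

$$C^{-1}\lambda\varphi_\gamma(L)\exp\big(-\mu c(u)(1+\log u)\big).\tag{12}$$

For $L\le\ell$ and $u=t$, this is at least $t^{-1/2-o(1)}$.

Let $\rho$ be the first time at which $H$ is leading and $L\ge t$. By the counting argument of Lemma 4.3, the expected number of times with $L\le\ell$ in any block of length $t$ is at most $t^{1/2+o(1)}$. The same bound holds for the number of such times before $\rho$.

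If $S$ is leading with confidence $L\ge W$, the probability of $u$ further steps without a reset is at most

$$\prod_{h<u}\Big(1-\frac{3s}{L+sh}\Big)\le\Big(\frac L{L+su}\Big)^3.\tag{13}$$

Thus, from confidence at most $A$, the expected time until the next reset or until $\rho$ is at most $CA$. Consequently, $\mathbb E\rho\le CA\,t^{1/2+o(1)}\le A^2$.

**A bound at each time.** Let $D$ be the first reset at or after $\rho$. With two actions, the reset probability is

$$q(L)=\tfrac12-(1-\lambda\varphi_\gamma(L))(\tfrac12-e^{-L}),$$

which is nonincreasing. Hence $\mathbb P[D=d\mid\mathcal F_\rho]$ is nonincreasing in $d\ge\rho$, and is at most $q(t)\le C/t$.

The strategy at time $D+1$ is within $e^{-t}$, in each coordinate, of the fixed interior strategy $x^\circ$ with $x_S^\circ=1-e^{-s}$. Couple isolated agents started at these two strategies. While their actions agree, (1) keeps the ratios of their coordinates within $1\pm Ce^{-t}$. Since $\varphi_\gamma$ is Lipschitz, their selection probabilities differ by at most $Ce^{-t}$. The coupling therefore fails within $e^{N^2}$ steps with probability $o(1/t)$.

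Let $f(u)$ be the probability that $L(u)\le\ell$ starting from $x^\circ$, with $f(u)=0$ for $u<0$. Its sum over any $t$ consecutive integers is at most $t^{1/2+o(1)}$. Divide the values of $D$ into blocks of length $t$. On each block after the first, bound $\mathbb P[D=d\mid\mathcal F_\rho]$ by its average over the preceding block. This gives

$$\sum_d\mathbb P[D=d\mid\mathcal F_\rho]\,f(k-d-1)\le(q(t)+1/t)\,t^{1/2+o(1)}.$$

For $k\ge A^3/2$ we also have $\mathbb P[\rho\ge k]\le2/A$. It follows that $\mathbb P[L(k)\le\ell]\le t^{-1/2+o(1)}$ for $A^3/2\le k\le e^{N^2}$. The argument of Lemma 4.1(d) then gives

$$\mathbb P[L(k)\le B]\le t^{-1/4+o(1)}\qquad\text{for }A^3\le k\le e^{N^2}.$$

Sum (13) over the possible starting times of the current run. The probability that $S$ is leading with $L(k)>B$ is then at most

$$(CA/k)^3+\sum_{u\ge(B-\ell)/s}(CW/u)^3\le Ct^{-1/4}.$$

If $H$ is leading with $L(k)>B$, the probability of playing $S$ is at most $q(B)\le Ct^{-1/4}$. These three bounds prove (11).

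**Frequency of the ideal profile.** Suppose that all confidences are at most $A$, and let $T_1=\lceil A^3\rceil$. By (12), agent 1 plays $H$ for the next $T_1$ steps with probability at least $e^{-C_1N}$, for some constant $C_1>0$.

Let $T_2=\lceil T_1e^{2C_1N}\rceil$, and fix $n$ so large that $T_2\,t^{-(n-1)/5}\to0$. By (11), with probability at least $1/2$, there is no step in $[T_1,T_2)$ at which isolated agents $2,\dots,n$ all play $S$. By independence, all-stag is avoided for $T_2$ steps with probability at least $e^{-C_1N}/2$.

A block of length $T_2$ therefore contains, in expectation, at most $2e^{C_1N}$ all-stag steps after which every confidence is at most $A$.

Finally, (5) did not use (3). Applying it with $\theta=2$, $\theta'=5$ and $p=2$ gives $\limsup_T\langle L_i>A\rangle_T\le C\tau(5)^2/A$. Altogether,

$$\limsup_{T\to\infty}\langle\alpha\in\mathcal O\rangle_T\le\frac{2e^{C_1N}}{T_2}+\frac{Cn}{\tau(5)}\longrightarrow0.\qquad\square$$
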